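# What Is Imagination Good For? A Coding Theorem for Generation Beyond the Entropy Wall

Claude

*Autonomous unpublished manuscript*

## Abstract

Imaginative generation replaces a data distribution $P$ by the maximizer $Q_\lambda$ of $\lambda H(Q)-D_{\rm KL}(Q\|P)$, where $H$ is the logarithm of the Vendi score. Its known guarantee ends at the Entropy Wall $H(P)$. We prove that the targets beyond the wall solve a learning problem whose statement involves neither entropy nor KL divergence. A generator proposes training inputs, a Gaussian-process teacher labels them, and $T(x)$ is the number of labels needed to predict at a real input $x$ with fixed accuracy. For the Gaussian kernel on $\mathbb R^n$ and every $P$ with all moments finite, the least possible value of $\lambda^{-1}\log\mathbb E_PT^\lambda$ is $H(Q_\lambda)-\lambda^{-1}D_{\rm KL}(Q_\lambda\|P)$, up to $O(\sqrt n+\log(1+H(Q_\lambda)))$. The constant does not depend on $P$, $\lambda$ or the bandwidth, and the order $\sqrt n$ is sharp. Independent draws from a slightly noised $Q_\lambda$ attain this value. The converse covers all interacting and adaptive generators, even with noiseless labels. For data with i.i.d. coordinates, every other i.i.d.-coordinate law is exponentially worse. The main tool is a new blowing-up theorem for kernel regression under arbitrary input distributions.

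## 1 Introduction

A generative model is usually judged by how closely it imitates its data. When its outputs are used to train another model, a different question matters: how many outputs are needed before that model performs well on real inputs? The evidence on diversity is mixed. The Vendi score (Friedman & Dieng, 2023) of a training set can predict generalization (Jung et al., 2025), but becomes a poor proxy when maximized directly (Bilmes et al., 2026).

Imaginative Generative AI (IGA) balances diversity against fidelity (Anonymous, 2027; Farnia et al., 2026). Given a reference $P$ and the spectral entropy $H$, its target $Q_\lambda$ attains

$$\Gamma_\lambda=\max_Q\Big\{H(Q)-\frac1\lambda D_{\rm KL}(Q\|P)\Big\}.\tag{1}$$

These works show that raising entropy toward the *Entropy Wall* $H(P_{\rm data})$ brings a deficient model closer to the data. Beyond the wall, they give no task on which the target provably beats imitation. Both terms of (1) also remain modeling choices.

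We derive (1) from such a task. A generator chooses inputs, a Gaussian-process teacher labels them, and a student predicts the teacher's value at $X\sim P$. Let $T(X)$ be the number of labels required for a prescribed accuracy. The mean of $T$ is the expected cost of answering a real query, and higher moments give more weight to difficult queries. For the Gaussian kernel in dimension $n$, we prove

$$\inf_{\text{all generators}}\ \frac1\lambda\log\mathbb E_P\,T(X)^\lambda=\Gamma_\lambda+O\big(\sqrt n+\log(1+H(Q_\lambda))\big).\tag{2}$$

The guidance strength $\lambda$ is therefore the order of the moment being minimized. At $\lambda=0$, imitation is optimal and the cost is the Entropy Wall. For $\lambda>0$, the gain from crossing the wall can be exponential. With $P=\mathcal N(0,2I_n)$ and unit bandwidth, imitation needs at least $e^{2.21n}$ labels on average, while IGA needs about $e^{1.56n}$.

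For one-hot features, (2) has a classical counterpart in coding and guessing (Campbell, 1965; Arıkan, 1996). Overlapping features are harder, because an input can be partly learned long before it is fully learned. The coordinates of $P$ may also be arbitrarily dependent, so no law of large numbers is available. We show that a little input noise closes this gap.

We prove the following results. Appendix A discusses earlier work.

- **A blowing-up theorem.** If $m$ samples from any law explain 1% of the variance at $x$, then $me^{O(\sqrt n)}$ slightly noised samples explain 99% (Theorem 2).
- **Optimality of independent sampling.** Every adaptive generator is matched, at all test inputs simultaneously, by an i.i.d. generator (Theorem 3).
- **The coding theorem (2).** It also holds for product kernels on token sequences (Theorem 4). A version averaged over accuracy levels holds for every normalized kernel (Theorem 1).
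- **A guarantee beyond the wall.** About $e^{H(Q_\lambda)}$ labels leave at most a fraction $e^{-D_{\rm KL}(Q_\lambda\|P)}$ of real inputs unlearned. For i.i.d. coordinates, this exponent is optimal (Corollary 1 and Theorem 5).

## 2 Preliminaries

**Spectral Entropy and Potential.** Let $\phi$ be a measurable map from $\mathcal X$ to the unit sphere of a separable real Hilbert space $\mathcal H$. Write $k(x,y)=\langle\phi(x),\phi(y)\rangle$, and $f(x)=\langle f,\phi(x)\rangle$ for $f\in\mathcal H$. For a positive operator $S$ of unit trace, let

$$V_S(x)=\langle\phi(x),(-\log S)\phi(x)\rangle\in[0,\infty].$$

For a law $Q$, put $\Sigma_Q=\mathbb E_Q[\phi\phi^\top]$, $V_Q=V_{\Sigma_Q}$, and $H(Q)=-\operatorname{Tr}(\Sigma_Q\log\Sigma_Q)=\mathbb E_QV_Q$. Then

$$\mathbb E_QV_S=H(Q)+D_{\rm mat}(\Sigma_Q\|S),\tag{3}$$

where $D_{\rm mat}$ is the quantum relative entropy. It is nonnegative, vanishes only at equal arguments, and is lower semicontinuous in trace norm. The functional $H$ is concave (Ohya & Petz, 1993).

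**IGA Targets.** Throughout, we assume that $P$ is *tame*: some $S$ satisfies $\mathbb E_Pe^{aV_S}<\infty$ for all $a>0$. This is automatic when $\dim\mathcal H<\infty$. For the Gaussian kernel, it holds whenever $P$ has finite moments of all orders (Appendix B.1). None of our constants depends on $S$.

The next statement extends Proposition 1 of Anonymous (2027) to unsmoothed entropy and infinite dimension.

**Proposition 1.** *For $\lambda>0$, problem (1), over laws with finite KL divergence to $P$, has a unique maximizer $Q_\lambda$. It has finite entropy and satisfies*

$$\frac{dQ_\lambda}{dP}=\exp\{\lambda(V_{Q_\lambda}-\Gamma_\lambda)\}.\tag{4}$$

We set $Q_0=P$ and $\Gamma_0=H(P)$, and write $\rho_\lambda=H(Q_\lambda)$ and $\kappa_\lambda=D_{\rm KL}(Q_\lambda\|P)$. Unless stated otherwise, $P$ is the data distribution. Since $\rho_\lambda\ge H(P)+\kappa_\lambda/\lambda$, every target other than $P$ lies beyond the wall.

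**Generators and Learning Times.** A *generator* is any random sequence $Y_1,Y_2,\dots$ in $\mathcal X$. This includes interacting samplers (Corso et al., 2024; Jalali et al., 2025) and active learners that inspect earlier labels. The test input is independent of the sequence.

Let $M_m=\sum_{j\le m}\phi(Y_j)\phi(Y_j)^\top$, and let $\Pi_m$ project onto its range. Define

$$\mathrm{err}_m(x)=\mathbb E\langle\phi(x),(I+M_m)^{-1}\phi(x)\rangle,\qquad \mathrm{err}^\circ_m(x)=\mathbb E\langle\phi(x),(I-\Pi_m)\phi(x)\rangle .$$

For a Gaussian-process teacher with covariance $k$, these are the expected posterior variances under unit label noise and under no noise (Rasmussen & Williams, 2006). They are therefore the smallest mean squared errors any student can achieve.

For $u\in(0,1)$, the *learning time* and its cost are

$$T_u(x)=\min\{m\ge1:\mathrm{err}_m(x)\le u\},\qquad L_\lambda(T)=\frac1\lambda\log\mathbb E_PT^\lambda,$$

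with $\min\emptyset=\infty$ and $L_0(T)=\mathbb E_P\log T$. Using $\mathrm{err}^\circ_m$ defines the noiseless time $T_u^\circ\le T_u$.

Finally, let $\psi(t)=t+2\log(1+t)+\log2$. The probability weights $w_j\propto j^{-1}(1+\log j)^{-2}$, $j\ge1$, decrease and satisfy $\log(1/w_j)\le\psi(\log j)$.

## 3 The Spectral Potential as a Learning Time

### 3.1 Arbitrary Kernels

For independent sampling, the learning curve is governed by a resolvent. Define

$$\omega_Q(x;K)=\langle\phi(x),(I+K\Sigma_Q)^{-1}\phi(x)\rangle,\qquad t_Q(x;u)=\inf\{t\ge0:\omega_Q(x;e^t)\le u\}.$$

**Lemma 1.** *For i.i.d. sampling from $Q$, we have $\omega_Q(x;m)\le\mathrm{err}_m(x)\le\omega_Q(x;m/2)$. Moreover,*

$$t_Q(x;u)\le\log T_u(x)\le t_Q(x;u)+\log3,\tag{5}$$

$$V_Q(x)\le\int_0^1t_Q(x;u)\,du\le V_Q(x)+\log2.\tag{6}$$

Let $\tau(x)=\exp\int_0^1\log T_u(x)\,du$ be the geometric mean of the learning time over accuracy levels. Define $\tau^\circ$ in the same way from $T_u^\circ$.

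**Theorem 1 (Averaged accuracy).** *For every normalized kernel and every $\lambda\ge0$:*

*(a) Sampling i.i.d. from $Q$ gives $e^{V_Q}\le\tau\le6e^{V_Q}$. In particular, $Q_\lambda$ gives $L_\lambda(\tau)\le\Gamma_\lambda+\log6$.*

*(b) Every generator satisfies $L_\lambda(\tau^\circ)\ge\Gamma_\lambda-2\log(1+\rho_\lambda)-\log2$.*

The proofs are in Appendix B. For general kernels, the average over $u$ cannot be removed. Take $\phi(i)=(e_0+e_i)/\sqrt2$ with $P$ uniform on $\{1,\dots,d\}$. Then $\Gamma_\lambda\ge\frac12\log d$, although $T_{0.9}\equiv1$.

### 3.2 A Blowing-Up Theorem

From now on we work in either of two settings. Each has a noising operation $Q\mapsto Q^\theta$, for $\theta\in(0,1]$.

- **Gaussian kernel.** Here $\mathcal X=\mathbb R^n$ and $k(x,y)=e^{-\|x-y\|^2/2}$. Other bandwidths follow by rescaling. The law $Q^\theta$ is that of $Y+\sqrt{\sigma}Z$, where $Y\sim Q$, $\sigma\sim\mathrm{Unif}[0,\theta]$ and $Z\sim\mathcal N(0,I_n)$ are independent.
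- **Sequence kernel.** Here $\mathcal X=\mathbb A^n$ for a finite alphabet $\mathbb A$, and $k(x,y)=\prod_ik_0(x_i,y_i)$ for any normalized kernel $k_0$. The law $Q^\theta$ resamples each coordinate uniformly, independently with probability $\theta/2$.

Both operations amount to stopping an exact reverse diffusion slightly early. The constants $C,C_0$ below are absolute in the first setting and depend only on $|\mathbb A|$ in the second.

**Theorem 2 (Blowing up).** *Let $Q$ be any law, $x\in\mathcal X$, $K>0$, $\theta\in(0,1]$ and $u,v\in(0,1)$. If $\omega_Q(x;K)\le1-v$, then*

$$\omega_{Q^\theta}(x;K')\le u\qquad\text{for}\quad K'=K\exp\Big\{C_0\Big(n\theta+\frac1\theta\log\frac e{uv}\Big)\Big\}.\tag{7}$$

No independence, density or moment condition is placed on $Q$. The proof, in Appendix C, connects the identity to the projection onto $\phi(x)$ by an analytic family of contractions. Near the identity, these operators move training inputs slightly toward $x$. The noise can simulate that movement without knowing $x$, and analytic interpolation carries the resulting estimate to the projection.

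For the rest of the paper, given an accuracy $u$, set

$$\ell_u=\log\frac e{u(1-u)},\qquad\theta=\min\{1,\sqrt{\ell_u/n}\},\qquad\Delta=\sqrt{n\ell_u}+\ell_u .$$

For fixed $u$, the noise level $\theta$ tends to zero and $\Delta=O(\sqrt n)$.

**Theorem 3 (Achievable learning times).**

*(a) For every $Q$, sampling i.i.d. from $Q^\theta$ gives $\log T_u(x)\le V_Q(x)+C\Delta$ for all $x$.*

*(b) For every generator, there is a law $R$ such that $V_{R^\theta}(x)\le\psi(\log T^\circ_u(x))+C\Delta$ for all $x$.*

*(c) If $T_u^\circ$ is replaced by $T_u$ in (b), one may take $R=\bar R:=\sum_jw_j\operatorname{Law}(Y_j)$.*

Up to these remainders, the best achievable profiles $x\mapsto\log T_u(x)$ are spectral potentials. Applying (a) to the law $R^\theta$ from (b) shows that adaptivity, interaction and noiseless labels together save at most a factor $e^{C\Delta}(1+\log T_u^\circ(x))^2$, at every $x$.

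## 4 The Coding Theorem

**Theorem 4 (Optimality of IGA).** *For every tame $P$, every $\lambda\ge0$ and every $u\in(0,1)$:*

*(a) Sampling i.i.d. from $Q_\lambda^\theta$ gives*
$$L_\lambda(T_u)\le\Gamma_\lambda+C\Delta .$$

*(b) Every generator satisfies*
$$L_\lambda(T_u^\circ)\ge\Gamma_\lambda-2\log(1+\rho_\lambda)-C\Delta .$$

*(c) Every generator, with $\bar R$ its averaged output law, satisfies*
$$L_\lambda(T_u)\ge\Gamma_\lambda+\tfrac12D_{\rm mat}(\Sigma_{Q_\lambda}\|\Sigma_{\bar R^\theta})-2\log(1+\rho_\lambda)-C\Delta .$$

The proof is in Appendix D. Parts (a) and (b) give (2). Part (c) shows that every nearly optimal generator must resemble the IGA target, however it was designed. The case $\lambda=0$ identifies the wall: within these remainders, the Vendi score of the data is the optimal geometric-mean number of labels.

For data in a Euclidean ball of polynomial radius, the logarithmic term is $O(\log n)$. The order $\sqrt n$ cannot be improved in either direction, and (a) is false without noising (Appendix E.3).

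The divergence that IGA spends also has a direct meaning.

**Corollary 1 (Reliability beyond the wall).** *Let $\lambda>0$. With $m\ge e^{\rho_\lambda+C\Delta}$ independent samples from $Q_\lambda^\theta$,*

$$P\{x:\mathrm{err}_m(x)>u\}\le e^{-D_{\rm KL}(Q_\lambda\|P)}.\tag{8}$$

*If $P$ is a learned reference, the same set has $P_{\rm data}$-probability at most $\sqrt{(1+\chi^2(P_{\rm data}\|P))\,e^{-\kappa_\lambda}}$.*

## 5 Imitation and Imagination for Independent Coordinates

Let $P=p^{\otimes n}$ with $p$ tame. Fix $u$ and $\lambda>0$, and let $n\to\infty$. Write $q,\rho,\kappa,\gamma$ for $Q_\lambda,\rho_\lambda,\kappa_\lambda,\Gamma_\lambda$ computed from the single-coordinate law $p$. By (3) and (4), $q=p$ exactly when $V_p$ is constant $p$-almost surely.

**Theorem 5 (Exact exponents and uniqueness).** *We have $Q_\lambda=q^{\otimes n}$, and the optimal cost is $n\gamma+O(\sqrt n)$. Moreover:*

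*(a) For every single-coordinate law $\nu$, sampling i.i.d. from $\nu^{\otimes n}$, with or without noising, gives*
$$\liminf_n\frac{L_\lambda(T_u)}n\ \ge\ \frac1\lambda\log\mathbb E_pe^{\lambda V_\nu}\ \ge\ \gamma+D_{\rm mat}(\Sigma_q\|\Sigma_\nu).$$

*(b) Suppose $q\ne p$ and $\log m\le n\rho+o(n)$. Every generator has $P\{\mathrm{err}^\circ_m>u\}\ge e^{-n\kappa-o(n)}$, which matches (8). If $\Sigma_\nu\ne\Sigma_q$, the generators in (a) have $P\{\mathrm{err}_m>u\}\ge e^{-n\kappa'}$ for some $\kappa'<\kappa$ and all large $n$.*

For the Gaussian kernel, $\Sigma_\nu$ determines $\nu$, because $\langle\phi(a),\Sigma_\nu\phi(a)\rangle=\int e^{-(a-y)^2}d\nu(y)$. Every $\nu\ne q$ is therefore exponentially worse than IGA.

**A Gaussian Example.** Take $p=\mathcal N(0,2)$ and $\lambda=1$. Appendix E.2 gives the following exponents.

| Quantity | Logarithm per coordinate |
|---|---|
| Vendi score of the data (the wall) | $\approx1.39$ |
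| Mean number of labels under IGA (optimal) | $\approx1.56$ |
| Mean number of labels under imitation | $\ge2.21$ |

For $\lambda\ge3/(4\log2)\approx1.08$, imitation has $L_\lambda(T_u)/n\to\infty$, while the IGA exponent stays finite.

## 6 Conclusion and Discussion

Von Neumann entropy, the KL anchor and the self-consistent tilt all arise from minimizing the number of generated examples that a learner needs. Imitation is enough for typical inputs, and the Entropy Wall measures their cost. Once rare inputs matter, the IGA targets beyond the wall are optimal among all generators.

These results have limits. They concern a Gaussian-process teacher whose kernel defines the entropy. They apply to the exact target and do not certify any approximate guidance sampler. Theorem 4 is informative when the entropy is large compared with $\sqrt n$; for very wide kernels, Theorem 1 is the relevant statement. Whether an intrinsic dimension can replace $n$ in Theorem 2 remains open.

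## A Related Work

**Coding and guessing.** For one-hot features, $\Gamma_\lambda$ is the Rényi entropy of order $1/(1+\lambda)$. Theorem 1 then reduces to the bounds of Campbell (1965) and Arıkan (1996), together with the optimality of independent tilted guesses (Salamatian et al., 2019). That analogy motivated our formulation. Theorem 1(b) uses the one-to-one coding argument of Alon & Orlitsky (1994). Theorem 5(b) combines the typical-subspace converse of Schumacher (1995) with a change of measure as in Marton (1974). Quantum source-coding exponents for average fidelity (Hayashi, 2002) depend only on $\Sigma_P$, whereas (1) depends on the whole ensemble.

**Learning curves and training distributions.** Mismatched training distributions can help, and can be optimized numerically (González & Abu-Mostafa, 2015; Canatar et al., 2021; Guerra et al., 2025). Random function values compete with general linear measurements in $L_2$ error (Krieg & Ullrich, 2021). Resolvent estimates like the first claim of Lemma 1 are standard (Opper & Vivarelli, 1999; Le Gratiet & Garnier, 2012; Mourtada & Rosasco, 2022). Lemma 4 uses the greedy determinant argument familiar from Srinivas et al. (2010). To our knowledge, no earlier result determines optimal learning-time moments or identifies (1) as their optimizer.

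**Blowing up.** The classical lemma is due to Ahlswede et al. (1976). The trade-off $n\theta+\ell/\theta$ appears in the reverse-hypercontractive method of Liu et al. (2020), which covers classical Gaussian channels. Its quantum versions use depolarizing semigroups in finite dimension (Beigi et al., 2020; Cheng et al., 2019), and they are the closest relatives of our sequence case. Eldar & Harrow (2017) use a related polynomial method for quantum states. Theorem 2 differs in two respects: Gaussian features are infinite-dimensional with no energy bound, and the enlargement must be realized by actual training inputs. Lemma 2 is an inequality of the type proved by Borwein et al. (1999), and (13) is the Gaussian case of the Harnack inequality of Wang (1997). We include proofs of both.

## B Technical Results for Arbitrary Kernels

We use the Donsker–Varadhan inequality: for measurable $W\ge0$,

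$$\mathbb E_QW\le D_{\rm KL}(Q\|P)+\log\mathbb E_Pe^W.\tag{9}$$

For every $T\ge1$, it gives the following bound, which is an identity at $\lambda=0$:

$$L_\lambda(T)\ge\Gamma_\lambda+\mathbb E_{Q_\lambda}\log T-\rho_\lambda .\tag{10}$$

For $\mu,h,c\ge0$, treating the cases $\mu\ge h$ and $\mu<h$ separately shows that

$$\psi(\mu)\ge h-c\quad\Longrightarrow\quad\mu\ge h-2\log(1+h)-\log2-c.\tag{11}$$

### B.1 Tameness and Proof of Proposition 1

The Gaussian reproducing kernel Hilbert space has the orthonormal basis

$$\zeta_\alpha(y)=e^{-\|y\|^2/2}y^\alpha/\sqrt{\alpha!},\qquad\alpha\in\mathbb N_0^n .$$

Under the weights $\zeta_\alpha(x)^2$, the degree $|\alpha|$ is Poisson with mean $\|x\|^2$. At most $(1+j)^{n-1}$ indices have degree $j$. Hence $S\zeta_\alpha=c(1+|\alpha|)^{-n-1}\zeta_\alpha$ has unit trace for some $c\ge1/2$. Jensen's inequality gives

$$V_S(x)\le\log2+(n+1)\log(1+\|x\|^2).$$

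Thus finite moments imply tameness. By (3), the same estimate bounds $\rho_\lambda$ for bounded data.

*Proof of Proposition 1.* Let $\mathcal F(Q)=\lambda H(Q)-D_{\rm KL}(Q\|P)$. By (3) and (9),

$$2\lambda H(Q)\le D_{\rm KL}(Q\|P)+\log\mathbb E_Pe^{2\lambda V_S}.$$

So $\mathcal F$ is bounded above, and a maximizing sequence $Q_j$ has KL divergence at most some $B<\infty$. Its densities are uniformly integrable. By the Dunford–Pettis theorem, Mazur's lemma and concavity of $\mathcal F$, we may assume that $Q_j\to Q$ in total variation.

Apply (9) to $aV_S\mathbf 1\{V_S>M\}$. This gives

$$\limsup_{M\to\infty}\ \sup_j\mathbb E_{Q_j}[V_S\mathbf 1\{V_S>M\}]\le B/a\qquad\text{for every }a>0.$$

Therefore $\mathbb E_{Q_j}V_S\to\mathbb E_QV_S$. By (3) and lower semicontinuity of both divergences, $Q$ is a maximizer. Strict convexity of KL gives uniqueness.

Let $R$ have finite KL divergence, and put $Q'=(1-t)Q+tR$ for $t\in(0,1)$. By (3), $H(Q')\ge(1-t)H(Q)+t\mathbb E_RV_{Q'}$. Optimality of $Q$ and convexity of KL then give

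$$\lambda\mathbb E_RV_{Q'}-D_{\rm KL}(R\|P)\le\lambda\Gamma_\lambda .$$

By operator monotonicity, $V_{Q'}\ge\langle\phi,-\log(\Sigma_Q+tI)\phi\rangle$, and this lower bound increases to $V_Q$ as $t\downarrow0$. The displayed inequality therefore holds with $V_Q$ in place of $V_{Q'}$.

Taking $dR\propto e^{\lambda\min(V_Q,M)}dP$ and $M\to\infty$ yields $Z:=\mathbb E_Pe^{\lambda V_Q}\le e^{\lambda\Gamma_\lambda}$. For $d\widetilde Q=e^{\lambda V_Q}dP/Z$, we also have

$$\lambda\Gamma_\lambda=\lambda\mathbb E_QV_Q-D_{\rm KL}(Q\|P)=\log Z-D_{\rm KL}(Q\|\widetilde Q).$$

Hence $Z=e^{\lambda\Gamma_\lambda}$ and $Q=\widetilde Q$. ∎

### B.2 Proof of Lemma 1

For a positive operator $M$,

$$\langle\phi(x),(I+M)^{-1}\phi(x)\rangle=\max_f\{2f(x)-\|f\|^2-\langle f,Mf\rangle\}.\tag{12}$$

This is convex and decreasing in $M$, so Jensen's inequality gives $\mathrm{err}_m(x)\ge\omega_Q(x;m)$.

For $M=M_m$ and any reals $c_j$, completing squares bounds (12) by

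$$\Big\|\phi(x)-\sum_jc_j\phi(Y_j)\Big\|^2+\sum_jc_j^2 .$$

Take $K=m/2$, $h=(I+K\Sigma_Q)^{-1}\phi(x)$ and $c_j=h(Y_j)/2$. The random sum has mean $K\Sigma_Qh=\phi(x)-h$. Its total variance is at most $\mathbb E\sum_jc_j^2=\frac K2\langle h,\Sigma_Qh\rangle$. Thus

$$\mathrm{err}_m(x)\le\|h\|^2+K\langle h,\Sigma_Qh\rangle=\omega_Q(x;K).$$

Since $\lceil2e^t\rceil\le3e^t$ for $t\ge0$, (5) follows.

Finally, $\int_0^1t_Q(x;u)\,du=\int_0^\infty\omega_Q(x;e^t)\,dt$. For each eigenvalue $s\in[0,1]$,

$$\int_0^\infty\frac{dt}{1+se^t}=\log(1+1/s)\in[\log(1/s),\log(2/s)].$$

The spectral theorem gives (6). ∎

### B.3 Proof of Theorem 1

Part (a) follows from (4), (5) and (6).

For (b), let $s_1\ge s_2\ge\cdots$ be the eigenvalues of $\Sigma_{Q_\lambda}$. We have $0\preceq\mathbb E\Pi_m\preceq I$ and $\operatorname{Tr}\mathbb E\Pi_m\le m$. Ky Fan's principle therefore gives $\mathbb E_{Q_\lambda}\mathrm{err}_m^\circ\ge\sum_{i>m}s_i$.

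Since $T_u^\circ>m$ exactly when $\mathrm{err}_m^\circ>u$,

$$\mathbb E_{Q_\lambda}\log\tau^\circ=\sum_{m\ge1}\log\frac{m+1}m\ \mathbb E_{Q_\lambda}\mathrm{err}^\circ_m\ \ge\ \sum_is_i\log i=:\mu .$$

Gibbs' inequality and concavity of $\psi$ give $\rho_\lambda\le\sum_is_i\log(1/w_i)\le\psi(\mu)$. Now apply (11) and (10). ∎

## C Proof of the Blowing-Up Theorem

### C.1 An Interpolation Inequality

**Lemma 2.** *Let $F$ be analytic in the unit disc and continuous on its closure. Suppose that $|F|\le1$ and $|F(0)|\ge e^{-2\ell}$, where $\ell\ge1$. For $t\in(0,1/2]$,*

$$\max_{z\in[1-t,1]}|F(z)|\ge22^{-\lceil6\ell/t\rceil}.$$

*Proof.* Let $\eta$ be the maximum and $N=\lceil6\ell/t\rceil$. Define

$$z_i=1-\frac t2-\frac{it}{2N}\quad(1\le i\le N),\qquad B(z)=\prod_i\frac{z-z_i}{1-z_iz}.$$

Then $|B|=1$ on the unit circle, and $|B(0)|\le e^{-Nt/2}\le e^{-3\ell}$. Since $1-z_iz_j\le2t$, we have $|B'(z_i)|\ge(i-1)!\,(N-i)!/(4N)^{N-1}$. As $z_i\ge1/2$, it follows that

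$$\sum_i\frac1{|z_iB'(z_i)|}\le\frac{2(8N)^{N-1}}{(N-1)!}\le(8e)^N\le22^N .$$

The residue theorem gives

$$\Big|\frac{F(0)}{B(0)}+\sum_i\frac{F(z_i)}{z_iB'(z_i)}\Big|=\Big|\frac1{2\pi\mathrm i}\oint_{|z|=1}\frac{F(z)}{zB(z)}\,dz\Big|\le1 .$$

Hence $e^\ell\le1+22^N\eta$, and so $\eta\ge22^{-N}$. ∎

### C.2 A Lower Bound on the Noised Second Moment

**Lemma 3.** *Let $g=\int a(y)\phi(y)\,dQ(y)$ with $\int a^2dQ\le K$, and let $f\in\mathcal H$. Suppose that $\|f\|,\|g\|\le1$ and $|f(x)g(x)|\ge e^{-\ell}$, where $\ell\ge1$. For every $\theta\in(0,1]$,*

$$\int f^2\,dQ^\theta\ge K^{-1}e^{-C_0(n\theta+\ell/\theta)}.$$

*Proof for the Gaussian kernel.* Translations act unitarily on $\mathcal H$ and commute with noising, so we may assume $x=0$. Let $G_\sigma f(y)=\mathbb Ef(y+\sqrt\sigma Z)$.

For $\xi\sim\mathcal N(0,I_n)$, we have $k(y,y')=\mathbb Ee^{\mathrm i\xi\cdot(y-y')}$. Hence $f(y)=\mathbb E[\hat f(\xi)e^{\mathrm i\xi\cdot y}]$ with $\mathbb E|\hat f|^2=\|f\|^2$. The operator $G_\sigma$ multiplies $\hat f$ by $e^{-\sigma\|\xi\|^2/2}$.

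**Step 1: replace $f$ by a combination of its heat averages.** Put $r=\lceil n\theta+4\ell\rceil$ and

$$b(z)=\sum_{i=r}^{4r}\binom{4r}iz^i(1-z)^{4r-i}=\sum_{j=r}^{4r}b_jz^j .$$

Then $0\le b\le1$ on $[0,1]$, and $\sum_j|b_j|\le3^{4r}=81^r$. For $s\in[\theta/(8r),\theta/(4r)]$, define

$$f_s=b(G_s)f=\sum_jb_jG_{js}f .$$

We have $\|f_s\|\le1$, and every variance $js$ in this sum lies in $[\theta/8,\theta]$.

For $z\in[0,1]$, Markov's inequality applied to $(3/2)^{\mathrm{Bin}(4r,1-z)}$ gives

$$1-b(z)=\Pr\{\mathrm{Bin}(4r,1-z)>3r\}\le(2/3)^{3r}e^{2r(1-z)}.$$

At $z=e^{-s\|\xi\|^2/2}$, this is at most $e^{-r+\theta\|\xi\|^2/4}$. By Cauchy–Schwarz and $(1-b)^2\le1-b$,

$$|f(0)-f_s(0)|^2\le e^{-r}(1-\theta/2)^{-n/2}\le e^{-r+n\theta/2}\le e^{-4\ell}.$$

Since $|g(0)|\le1$, we obtain $|f_s(0)g(0)|\ge e^{-\ell}-e^{-2\ell}\ge e^{-2\ell}$.

**Step 2: contract toward the test input.** Define $A_z\zeta_\alpha=z^{|\alpha|}\zeta_\alpha$ and

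$$F_s(z)=\sum_\alpha z^{|\alpha|}\langle f_s,\zeta_\alpha\rangle\langle g,\zeta_\alpha\rangle .$$

The coefficients have absolute sum at most one, and $F_s(0)=f_s(0)g(0)$. So $F_s$ satisfies the hypotheses of Lemma 2.

For $z\in[0,1]$, comparing coordinates gives $A_z\phi(y)=e^{-(1-z^2)\|y\|^2/2}\phi(zy)$. Therefore

$$F_s(z)=\langle f_s,A_zg\rangle=\sum_jb_j\int a(y)\,e^{-(1-z^2)\|y\|^2/2}\,G_{js}f(zy)\,dQ(y).$$

**Step 3: absorb the displacement into the noise.** The likelihood ratio of $\mathcal N(zy,\sigma I)$ to $\mathcal N(y,\sigma I)$ has second moment $e^{(1-z)^2\|y\|^2/\sigma}$. By Cauchy–Schwarz,

$$|G_\sigma f(zy)|^2\le e^{(1-z)^2\|y\|^2/\sigma}\,G_\sigma(f^2)(y).\tag{13}$$

If $z\in[1-\theta/8,1]$ and $\sigma\ge\theta/8$, then $(1-z)^2/\sigma\le1-z\le1-z^2$. The damping factor from Step 2 thus cancels the cost in (13) for every $y$. This is why no tail condition on $Q$ is needed.

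Write $\mathcal I(\sigma)=\int G_\sigma(f^2)\,dQ$. Another application of Cauchy–Schwarz gives

$$|F_s(z)|^2\le K\,81^{2r}\sum_{j=r}^{4r}\mathcal I(js)\qquad\text{for }z\in[1-\theta/8,1].$$

By Lemma 2, the right side is at least $22^{-2\lceil48\ell/\theta\rceil}$.

**Step 4: average over the noise level.** Let $s$ be uniform on its interval. Each $js$ is then uniform on a subinterval of $[0,\theta]$ of length at least $\theta/8$. Hence $\mathbb E\,\mathcal I(js)\le8\int f^2dQ^\theta$, and

$$22^{-2\lceil48\ell/\theta\rceil}\le32r\,81^{2r}K\int f^2dQ^\theta .$$

The claim follows with $C_0=400$. ∎

*Proof for sequence kernels.* Write $\phi(y)=\bigotimes_i\phi_0(y_i)$, and define

$$A_z=\bigotimes_i\big(zI+(1-z)\phi_0(x_i)\phi_0(x_i)^\top\big).$$

On the complexified space, $A_z$ is a contraction for $|z|\le1$. The polynomial $F(z)=f^\top A_zg$ has $F(0)=f(x)g(x)$, so Lemma 2 applies.

For $z\in[0,1]$,

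$$A_z\phi(y)=\bigotimes_i\big(z\phi_0(y_i)+(1-z)k_0(x_i,y_i)\phi_0(x_i)\big).$$

Since $|k_0|\le1$, we get $|f^\top A_z\phi(y)|\le\mathbb E|f(Y')|$, where $Y'$ replaces each $y_i$ by $x_i$ independently with probability $1-z$.

Take $t=\theta/(2\sqrt{|\mathbb A|})$ and $z\ge1-t$. In each coordinate, the likelihood ratio of $Y'$ to the noised version of $y$ has second moment at most

$$(1-\theta/2)^{-1}+2|\mathbb A|t^2/\theta\le e^{2\theta}.$$

Cauchy–Schwarz gives $|F(z)|^2\le Ke^{2n\theta}\int f^2dQ^\theta$. Lemma 2 proves the claim with $C_0=O(\sqrt{|\mathbb A|})$. ∎

### C.3 Proof of Theorem 2

Let $h=(I+K\Sigma_Q)^{-1}\phi(x)$ and $a(y)=Kh(y)$. Then $g=\int a\phi\,dQ=K\Sigma_Qh$ satisfies

$$\|g\|\le1,\qquad g(x)=1-\omega_Q(x;K)\ge v .$$

The scalar bound $s/(1+Ks)^2\le1/(4K)$ gives $\int a^2dQ=K^2\langle h,\Sigma_Qh\rangle\le K$.

Let $f=(I+K'\Sigma_{Q^\theta})^{-1}\phi(x)$. Then $\|f\|\le1$ and $f(x)=\omega_{Q^\theta}(x;K')$. The same scalar bound gives $\int f^2dQ^\theta\le1/(4K')$.

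If $f(x)>u$, Lemma 3 with $\ell=\log(e/(uv))$ gives $\int f^2dQ^\theta\ge1/K'$, a contradiction. ∎

## D Achievability and the Converse

### D.1 Replacing a Subspace by Noisy Examples

**Lemma 4.** *Let $0\preceq A\preceq I$ with $\operatorname{Tr}A\le m$, where $m$ is a positive integer. Let $v\in(0,1)$, and suppose that $E=\{x:\langle\phi(x),A\phi(x)\rangle\ge v\}$ is nonempty. There is a finitely supported law $R$ with $\omega_R(x;8m/v^2)\le1-v/4$ for all $x\in E$.*

*Proof.* Start with $M=0$. While some $x\in E$ has $\langle\phi(x),(I+M)^{-1}\phi(x)\rangle>1-v/4$, add $\phi(x)\phi(x)^\top$ to $M$. After $J$ steps, the matrix determinant lemma gives

$$\log\det(I+M)\ge J\log(2-v/4).$$

The operator $M$ has trace $J$ and rank at most $J$. Since $\log(1+s)\le\sqrt s$, its $m$ largest eigenvalues contribute at most $\sqrt{mJ}$ to the log determinant. They sum to at least $\operatorname{Tr}(AM)\ge vJ$. By concavity, the remaining eigenvalues contribute at most $J\log(2-v)$. Thus

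$$\frac{3v}8J\le J\log\frac{2-v/4}{2-v}\le\sqrt{mJ}.$$

The process therefore stops with $J\le8m/v^2$. Let $R$ be the empirical law of the chosen points. Then $(8m/v^2)\Sigma_R\succeq M$, and (12) finishes the proof. ∎

### D.2 Proof of Theorem 3

Theorem 2 implies that, for all $u',v'\in(0,1)$,

$$t_{Q^\theta}(x;u')\le t_Q(x;1-v')+C_0\Big(n\theta+\frac1\theta\log\frac e{u'v'}\Big).\tag{14}$$

Our choice of $\theta$ gives $n\theta+\ell_u/\theta\le2\Delta$.

(a) Put $u'=u$ in (14) and integrate over $v'\in(0,1)$. By (6), $t_{Q^\theta}(x;u)\le V_Q(x)+C\Delta$. Now apply (5).

For the other parts, put $v=1-u$. Take $v'=v/4$ in (14) and integrate over $u'$. By (6), for every law $R$ and every $K\ge1$,

$$\omega_R(x;K)\le1-v/4\quad\Longrightarrow\quad V_{R^\theta}(x)\le\log K+C\Delta .\tag{15}$$

(b) For each $i\ge0$, apply Lemma 4 to $A=\mathbb E\Pi_{2^i}$ to obtain $R_i$. Choose $R_i$ arbitrarily if the corresponding set $E$ is empty. Put

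$$R=\sum_{i\ge0}\frac{R_i}{(i+1)(i+2)}.$$

Suppose $T=T_u^\circ(x)$ is finite, and take $i=\lceil\log_2T\rceil$. Then $x$ belongs to the $i$th set. The hypothesis of (15) therefore holds with

$$K=8\cdot2^i(i+1)(i+2)/v^2\le72\,e^{\psi(\log T)}/v^2 .$$

Since $\log(72/v^2)\le C\Delta$, the claim follows.

(c) Suppose $m=T_u(x)$ is finite. The weights decrease, so $\mathbb EM_m\preceq\Sigma_{\bar R}/w_m$. Convexity and monotonicity in (12) give $\omega_{\bar R}(x;1/w_m)\le\mathrm{err}_m(x)\le u$. Apply (15) with $K=1/w_m$. ∎

### D.3 Proofs of Theorem 4 and Corollary 1

By (4), $\mathbb E_Pe^{\lambda V_{Q_\lambda}}=e^{\lambda\Gamma_\lambda}$ for $\lambda>0$, and $\mathbb E_PV_P=\Gamma_0$. Theorem 3(a) now gives part (a).

For (b), integrate Theorem 3(b) under $Q_\lambda$. Equation (3) and Jensen's inequality give

$$\rho_\lambda\le\mathbb E_{Q_\lambda}V_{R^\theta}\le\psi(\mathbb E_{Q_\lambda}\log T_u^\circ)+C\Delta .$$

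Apply (11) and (10).

For (c), let $D=D_{\rm mat}(\Sigma_{Q_\lambda}\|\Sigma_{\bar R^\theta})$. Theorem 3(c) gives, in the same way,

$$\rho_\lambda+D\le\psi(\mathbb E_{Q_\lambda}\log T_u)+C\Delta .$$

If $D=\infty$, the cost is infinite by (10). Otherwise, apply (11) and (10), using $2\log(1+\rho_\lambda+D)\le2\log(1+\rho_\lambda)+D/2+2$. ∎

For the corollary, Theorem 3(a) shows that every unlearned $x$ has $V_{Q_\lambda}(x)>\rho_\lambda$. By Markov's inequality, this event has probability at most $e^{\lambda\Gamma_\lambda-\lambda\rho_\lambda}=e^{-\kappa_\lambda}$. The bound under $P_{\rm data}$ follows from Cauchy–Schwarz. ∎

## E Independent Coordinates and Sharpness

### E.1 Proof of Theorem 5

Potentials add under tensor products. By (3) and (9), every $Q$ with finite KL divergence satisfies

$$H(Q)-\lambda^{-1}D_{\rm KL}(Q\|P)\le\lambda^{-1}\log\mathbb E_Pe^{\lambda V_{q^{\otimes n}}}=n\gamma .$$

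Equality holds at $q^{\otimes n}$. The opening claims now follow from Theorem 4.

(a) Fix $\varepsilon>0$, and put $S=\Sigma_\nu+\varepsilon I$ and $V^\varepsilon=\langle\phi,(-\log S)\phi\rangle$ on one coordinate. Conditional on the noise level, the noised law is a product. Its coordinate covariance converges to $\Sigma_\nu$ in norm, uniformly as $\theta\to0$. For large $n$, both generators therefore have covariance at most $S^{\otimes n}$.

Given $x$, let $J_1,\dots,J_n$ be independent, with $J_i$ distributed according to the spectral measure of $-\log S$ at $\phi(x_i)$. These variables are uniformly bounded and have means $V^\varepsilon(x_i)$. Lemma 1 and (12) give

$$\mathrm{err}_m(x)\ge\mathbb E\big(1+me^{-\sum_iJ_i}\big)^{-1}.$$

Chebyshev's inequality then yields, for every $x$,

$$\log T_u(x)\ge\sum_iV^\varepsilon(x_i)-C_{\varepsilon,u}\sqrt n .\tag{16}$$

Take $\lambda$th moments, let $n\to\infty$, and then let $\varepsilon\downarrow0$. Since $V^\varepsilon\uparrow V_\nu$, this proves the first inequality. The second follows from (9) under $q$, together with (3).

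(b) We use a standard consequence of the weak law of large numbers for log-likelihood ratios. If $D_{\rm KL}(\tilde q\|p)<\infty$, then

$$\tilde q^{\otimes n}(E_n)\to1\quad\Longrightarrow\quad p^{\otimes n}(E_n)\ge e^{-nD_{\rm KL}(\tilde q\|p)-o(n)}.\tag{17}$$

Let $q'$ be the single-coordinate target at $2\lambda$. We claim that $H(q')>\rho$. Otherwise $q$ would also be optimal at $2\lambda$. Equation (4) at both strengths would then make $V_q$ constant, forcing $q=p$.

For $t\in(0,1)$, the law $\tilde q=(1-t)q+tq'$ therefore has finite entropy greater than $\rho$. By the weak law for log-eigenvalues, the $m$ largest eigenvalues of $\Sigma_{\tilde q}^{\otimes n}$ have sum $o(1)$. Markov's inequality and Ky Fan's principle give

$$\tilde q^{\otimes n}\{\mathrm{err}^\circ_m\le u\}\le\frac{\operatorname{Tr}(\Sigma_{\tilde q}^{\otimes n}\,\mathbb E\Pi_m)}{1-u}\to0 .$$

Apply (17), use convexity of KL, and let $t\downarrow0$. This proves the first claim.

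If $\Sigma_\nu\ne\Sigma_q$, then $\mathbb E_qV_\nu>\rho$ by (3). Choose $t>0$ and then $\varepsilon>0$ so that $\tilde q=(1-t)q+tp$ has $\mathbb E_{\tilde q}V^\varepsilon>\rho$. By (16), the unlearned set has $\tilde q^{\otimes n}$-probability tending to one. Since $D_{\rm KL}(\tilde q\|p)\le(1-t)\kappa<\kappa$, (17) proves the second claim. ∎

### E.2 The Gaussian Example

Represent $\phi(y)$ by the function $w\mapsto(2/\pi)^{1/4}e^{-(w-y)^2}$ in $L^2(\mathbb R)$. By Mehler's formula, $\Sigma_{\mathcal N(0,a)}$ is the Gibbs state of a centered harmonic oscillator. Its eigenvalues are $(1-z)z^j$, where $z=(c-1)/(c+1)$ and $c=\sqrt{1+4a}$ (Rasmussen & Williams, 2006, Section 4.3.1). Its entropy is

$$h(a)=\tfrac{c+1}2\log\tfrac{c+1}2-\tfrac{c-1}2\log\tfrac{c-1}2 .$$

The potential is the oscillator energy of a translated Gaussian, so it is affine in $x^2$. By (3), its mean under $\mathcal N(0,b)$ is tangent to $h(b)$ at $b=a$. Hence

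$$V_{\mathcal N(0,a)}(x)=h(a)+h'(a)(x^2-a).$$

For $a=2$, this gives $H(p)=2\log2$ and $V_p(x)=(x^2+4)(\log2)/3$. Consequently,

$$\frac1\lambda\log\mathbb E_pe^{\lambda V_p}=\frac43\log2-\frac1{2\lambda}\log\Big(1-\frac{4\lambda}3\log2\Big).$$

This is approximately $2.214$ at $\lambda=1$, and the moment is infinite for $\lambda\ge3/(4\log2)$. For $\lambda=1$ and $\nu=\mathcal N(0,15/4)$, the same formulas give

$$1.559<H(\nu)-D_{\rm KL}(\nu\|p)\le\gamma\le\log\mathbb E_pe^{V_\nu}<1.562 .$$

### E.3 Sharpness of Theorem 4

**The order $\sqrt n$ is necessary.** Use the Gaussian kernel, let $P$ be uniform on $\{\pm1\}^n$, and fix $\lambda>0$. The coordinate covariance has eigenvalues $s_\pm=(1\pm e^{-2})/2$. Each of $\phi(1)$ and $\phi(-1)$ has squared overlaps $s_\pm$ with the corresponding eigenvectors.

At every point of the cube, the spectral variable of $-\log\Sigma_P$ is therefore a sum of $n$ i.i.d. terms with mean $h=H(p)$ and variance $\varsigma^2>0$. In particular, $Q_\lambda=P$ and $\Gamma_\lambda=nh$. Let $\Phi$ be the standard normal distribution function.

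For $m=\lfloor e^{nh-\varsigma\sqrt n}\rfloor$, Lemma 1 and the central limit theorem show that imitation has $\mathrm{err}_m\to\Phi(1)<0.85$ on the cube. Hence $L_\lambda(T_{0.99})\le\Gamma_\lambda-\varsigma\sqrt n$ for large $n$.

For $m=\lfloor e^{nh+\varsigma\sqrt n}\rfloor$, the $m$ largest eigenvalues have sum at most $\Phi(1)+o(1)$. As in Appendix E.1, every generator then has $P\{T^\circ_{0.01}>m\}\ge0.1$ for large $n$. Hence $L_\lambda(T^\circ_{0.01})\ge\Gamma_\lambda+\varsigma\sqrt n-\lambda^{-1}\log10$.

**Noising is necessary in part (a).** Take $n=1$, $\lambda=4$, $u<1/2$ and $P=(1-\delta)\delta_0+\delta\,\delta_x$, where $k(0,x)^2=1/2$. Let $\beta=Q_4(\{x\})$. Since $\kappa_4\le4\log2$, we have $\beta\to0$ as $\delta\to0$.

Diagonalizing the rank-two covariance gives $V_{Q_4}(0)=O(1)$ and $V_{Q_4}(x)=\frac12\log(1/\beta)+O(1)$. Equation (4) then gives $\beta\asymp\delta^{1/3}$.

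Without noising, the posterior variance at $x$ is at least $1/2$ until $x$ is drawn. Thus $T_u(x)\gtrsim1/\beta$ and $\mathbb E_PT_u^4\gtrsim\delta^{-1/3}\to\infty$, although $\Gamma_4\le\log2$.
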